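# Sharp error thresholds for the arithmetic Heuristic Rating Estimation method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The arithmetic Heuristic Rating Estimation (HRE) method computes the weights of $k$ alternatives from pairwise comparisons and reference weights, but its equations may have no positive solution. We study the level of independent random errors at which this happens. For centered normal or bounded logarithmic errors of equal variance we give two-sided bounds valid for every comparison design. If each unknown alternative is compared at least three times, the critical variance is asymptotically $1/\theta$, provided that $\theta/\log^2k\to\infty$. Here $\theta$ is an eigenvalue computed from the matrix of the geometric HRE. For bounded errors of a fixed size we find the threshold for dense designs. Under an explicit bound on the errors, we also find it for all sufficiently tree-like designs with degrees between three and a constant. Examples show that the growth conditions on $\theta$ and on tree-likeness have the optimal order.

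## 1. Introduction

Pairwise comparison (PC) methods turn judgments about pairs of alternatives into a ranking. The best known of them is the Analytic Hierarchy Process [20]. When the alternatives are numerous, only some of the pairs can be compared, and one works with incomplete PC matrices [6].

The Heuristic Rating Estimation (HRE) method is intended for problems in which the weights of some reference alternatives are already known. Every other weight is required to be a mean of the estimates obtained from its direct comparisons. The mean may be arithmetic [9] or geometric [11], and both variants extend to incomplete matrices [12]. The geometric variant always gives a ranking. The arithmetic one does not.

Sufficient conditions for the arithmetic variant were given in [10, 12]. Recently Szybowski, Kułakowski and Mazurek [22] proved that its matrix is invertible when the consistency index of Saaty or Harker is below an explicit bound, and constructed singular examples at that bound. Such conditions are checked after the judgments have been collected. The analyst, however, must first choose the *design*, that is, the pairs to be compared. It is therefore important to know how accurate an expert has to be for a given design to produce positive weights.

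We address this question in the usual model of independent multiplicative errors [3], which was applied to the geometric HRE in [13]. Let $k$ be the number of unknown alternatives. There are two main results.

The first (Theorem 11) concerns centered normal or bounded logarithmic errors with variance $\sigma^2$, and it holds for every design. Let $L$ be the matrix of the geometric HRE, $D$ its diagonal, and $\theta$ the largest eigenvalue of $\frac12L^{-1}(D-2I)$. If every unknown alternative is compared at least three times and $\theta/\log^2k\to\infty$, the arithmetic HRE stops working at
$$\sigma^2=(1+o(1))/\theta .$$
The condition on $\theta$ holds whenever $o(k/\log^2k)$ comparisons involve a reference. Thus, although singular matrices are rare, the loss of positivity is typical for large designs with few reference comparisons.

The second (Theorem 21) concerns error factors of a fixed size and with mean $m$. Suppose that the numbers of comparisons per unknown alternative are bounded and at least $d\ge3$, that the error factors stay below a constant smaller than $\sqrt{d-1}$, and that balls of some radius much larger than $\log\log k$ contain at most one cycle. Then the threshold is $m\mu=1$, where $\mu$ is the spectral radius of an explicit non-backtracking matrix. The references may be placed arbitrarily.

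The closest results on random matrices concern random graphs. Outlying eigenvalues of sparse non-symmetric matrices were calculated by the cavity method in [19], and weighted non-backtracking matrices of random graphs with a low-rank expectation were analyzed in [21]. Here the graph is fixed, may be irregular and need not be an expander. Random signs on a fixed regular tree-like graph were studied in [18], where the aim is an upper bound for a symmetric matrix with mean zero. We need bounds from both sides for a non-symmetric nonnegative matrix.

Section 2 fixes the notation and lists the tools. Section 3 deals with small errors and Section 4 with errors of a fixed size. Section 5 is a summary.

## 2. Preliminaries

### 2.1. Pairwise comparisons

The alternatives are numbered $1,\dots,n$. The weights $w_1,\dots,w_k$, where $2\le k<n$, are unknown, and the reference weights $w_{k+1},\dots,w_n>0$ are given. Known comparisons satisfy $c_{ij}=1/c_{ji}>0$.

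**Definition 1.** A *design* is the set $E$ of compared pairs that contain an unknown alternative. We always assume that every unknown alternative is joined to a reference by a chain of comparisons.

Let $G$ be the graph formed by the unknown alternatives and the comparisons among them. Let $d_i$ be the number of all comparisons of $i\le k$, including those with references, and let $D=\operatorname{diag}(d_1,\dots,d_k)$.

**Definition 2.** The arithmetic HRE is *applicable* if the system
$$d_iw_i=\sum_{j:\,ij\in E}c_{ij}w_j,\qquad i=1,\dots,k,\tag{1}$$
has a positive solution.

Vectors in $\mathbb R^k$ are extended by zeros to the references. We orient the pairs in $E$ arbitrarily and put $(\nabla x)_{ij}=x_i-x_j$. The matrix of the geometric HRE is $L=\nabla^T\nabla$. It is positive definite, and its quadratic form is
$$\mathcal E(f)=\sum_{ij\in E}(f_i-f_j)^2=\sum_id_if_i^2-2\sum_{ij\in E}f_if_j.\tag{2}$$

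### 2.2. Errors of judgments

Let $v_1,\dots,v_n>0$ be the true weights, with $v_j=w_j$ for $j>k$. We write
$$c_{ij}=\frac{v_i}{v_j}\,e^{\varepsilon_{ij}},\qquad \varepsilon_{ji}=-\varepsilon_{ij}.$$
Let $W=W(\varepsilon)$ be the $k\times k$ matrix with entries $e^{\varepsilon_{ij}}$ on the edges of $G$ and zeros elsewhere. The spectral radius is denoted by $\rho$. The following criterion is a standard property of M-matrices.

**Lemma 3.** *The method is applicable if and only if $\rho(D^{-1}W)<1$. In this case the solution of (1) is unique.*

*Proof.* With $y_i=w_i/v_i$, system (1) reads $y=D^{-1}Wy+u$, where $u\ge0$ is nonzero on every component of $G$. If $\rho(D^{-1}W)<1$, its only solution is $\sum_t(D^{-1}W)^tu$, which is positive. Conversely, let $y>0$ be a solution. Multiplying the equation by the positive left Perron vector of a component shows that the spectral radius of this component is below $1$. ∎

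### 2.3. Some facts from linear algebra and probability

We use the Euclidean norm and the operator norm. For matrices, $\le$ is the entrywise order and $\preceq$ is the order of quadratic forms. Both $\rho$ and $\|\cdot\|$ are monotone on nonnegative matrices. The letter $K$ denotes positive constants which may change from line to line.

**Theorem 4** (Kingman [8]). *If every entry of a square matrix is identically zero or a log-convex function of a real parameter, then its spectral radius is convex in this parameter.*

The next fact follows from the Cauchy–Binet formula; see [17].

**Theorem 5.** *The diagonal of the orthogonal projection onto the column space of a real matrix is a convex combination of the indicator vectors of maximal linearly independent sets of its rows.*

In the next two theorems the variables $\xi_a$ are independent and centered. They are either all standard normal or all bounded in modulus by $M$, and $K$ depends only on $M$.

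**Theorem 6** (Gaussian and Talagrand concentration; see [14]). *If $F\ge0$ is convex and $\gamma$-Lipschitz and $t\ge1$, then with probability at least $1-e^{-t}$*
$$\big|F(\xi)-(\mathbb EF(\xi)^2)^{1/2}\big|\le K\gamma\sqrt t .$$

This is usually stated around a median. Integrating the tail shows that the two centers differ by at most $K\gamma$.

**Theorem 7** (matrix Khintchine inequality; see [23, Theorem 4.1.1]). *For fixed real $N\times N$ matrices $A_a$,*
$$\mathbb E\Big\|\sum_a\xi_aA_a\Big\|\le K\sqrt{\log 2N}\,\max\Big\{\Big\|\sum_aA_aA_a^T\Big\|,\Big\|\sum_aA_a^TA_a\Big\|\Big\}^{1/2}.$$

The bounded case follows from the case of random signs by symmetrization. Finally, we need a form of Kahan's inequality [7].

**Theorem 8.** *If $X$ and $H$ are real $N\times N$ matrices and $H$ is symmetric, then*
$$\big|\rho(X)-\|H\|\big|\le(2\lceil\log_2N\rceil+1)\|X-H\|.$$

*Proof.* Clearly $\rho(X)\le\|H\|+\|X-H\|$. Choose a unitary basis in which $X$ is upper triangular. The strictly lower part of $H$ equals that of $H-X$. Repeated halving writes it as a sum of $\lceil\log_2N\rceil$ matrices, each consisting of blocks of $H-X$ in disjoint rows and columns. Each of them has norm at most $\|H-X\|$. The strictly upper part of $H$ is the adjoint of the lower one, and the diagonal entries of $H$ have moduli at most $\rho(X)+\|H-X\|$. ∎

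## 3. Heuristic Rating Estimation Method – the case of small errors

Put
$$\mathcal F=\{f\in\mathbb R^k: f\ge0,\ \mathcal E(f)\le1\},\qquad V(f)=\frac12\sum_i(d_i-2)f_i^2 .$$
We attach two numbers to the design:
$$\theta=\max_{f\in\mathcal F}V(f),\qquad \nu=\max_{f\in\mathcal F}\|f\|.$$
Since $\mathcal E(|f|)\le\mathcal E(f)$, the number $\theta$ is the positive part of the largest eigenvalue of $\frac12L^{-1}(D-2I)$, and $\nu=\lambda_{\min}(L)^{-1/2}$.

### 3.1. Deterministic estimates

The first lemma is a form of the Donsker–Varadhan variational principle [4].

**Lemma 9.** *(a) If the method is applicable, then for every $f\in\mathcal F$*
$$\min_{x\in\mathbb R^k}\sum_{ij\in E}f_if_j(\varepsilon-\nabla x)_{ij}^2\le1 .$$

*(b) The method is applicable if there is $x\in\mathbb R^k$ such that for every $f\in\mathcal F$*
$$\sum_{ij\in E}2f_if_j\big(\cosh(\varepsilon-\nabla x)_{ij}-1\big)<1 .$$

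*Proof.* (a) There is $y>0$ with $Wy\le Dy$. Put $x_i=\log(y_i/f_i)$ if $f_i>0$, and $x_i=0$ otherwise. Multiplying the $i$-th inequality by $f_i^2/y_i$ and adding, we get
$$\sum_id_if_i^2\ge\sum_{ij\in E}2f_if_j\cosh(\varepsilon-\nabla x)_{ij}.$$
Now use (2) and $2\cosh s\ge2+s^2$.

(b) The matrices $D^{-1}W(\varepsilon)$ and $D^{-1}W(\varepsilon-\nabla x)$ are similar. Let $f\ge0$ be a Perron vector of the second one with $\mathcal E(f)=1$. By (2) and the assumption,
$$\rho(D^{-1}W)\,f^TDf=\sum_{ij\in E}2f_if_j\cosh(\varepsilon-\nabla x)_{ij}<f^TDf .$$
Lemma 3 completes the proof. ∎

Call $T\subseteq E$ a *rooted forest* if it becomes a spanning tree when all references are merged into one vertex. Rooted forests are exactly the maximal linearly independent sets of rows of $\nabla$. The errors on such a forest can be fitted exactly, and this is the origin of the factor $d_i-2$.

**Lemma 10.** *If $f\in\mathcal F$, then $f_i^2\le2\nu$ for all $i$. Moreover, for every rooted forest $T$,*
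$$V(f)-\nu-\tfrac12\le\sum_{ij\in E\setminus T}f_if_j\le V(f)+\nu .$$

*Proof.* Let $j'$ be the next vertex on the path in $T$ from $j$ to a reference. Adding the inequalities $f_j^2-f_{j'}^2\le2f_j(f_j-f_{j'})$ along the path from $i$ and using the Cauchy–Schwarz inequality, we get $f_i^2\le2\|f\|\mathcal E(f)^{1/2}\le2\nu$. Similarly,
$$\Big|\sum_{ij\in T}f_if_j-\|f\|^2\Big|=\Big|\sum_jf_j(f_{j'}-f_j)\Big|\le\nu .$$
By (2), $\sum_{ij\in E}f_if_j=V(f)+\|f\|^2-\frac12\mathcal E(f)$. Subtracting gives the claim. ∎

### 3.2. The critical level of errors

Let $\varepsilon=\sigma\xi$, where the variables $\xi_a$, $a\in E$, are independent with mean $0$ and variance $1$. We assume that they are all normal or all bounded in modulus by a fixed $M$.

The function $\sigma\mapsto\rho(D^{-1}W(\sigma\xi))$ is convex by Theorem 4. It is even because $W(-\varepsilon)=W(\varepsilon)^T$. It is below $1$ at $\sigma=0$, since $v$ then solves (1). Hence there is a random number $\sigma_c\in(0,\infty]$ such that, for $\sigma\ge0$, the method is applicable exactly when $\sigma<\sigma_c$.

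**Theorem 11.** *There is a constant $K$, depending only on $M$, such that for every design and every $t\ge1$, with probability at least $1-e^{-t}$,*
$$\sqrt\theta-K\sqrt{(1+\nu)\,t}\ \le\ \frac1{\sigma_c}\ \le\ \sqrt\theta+K\sqrt{(1+\nu)(t+\log k)} .$$

*Proof.* It suffices to prove each of the probability estimates below separately, since replacing $t$ by $t+2$ only changes $K$.

*The lower bound.* Choose $f\in\mathcal F$ with $V(f)=\theta$. Let $\Omega=\operatorname{diag}(f_if_j)_{ij\in E}$, and let $P$ be the orthogonal projection onto the column space of $\Omega^{1/2}\nabla$. Put
$$Y=\min_x\|\Omega^{1/2}(\xi-\nabla x)\|=\|(I-P)\Omega^{1/2}\xi\| .$$
Lemma 9(a) gives $\sigma Y\le1$ for all $\sigma<\sigma_c$, so $1/\sigma_c\ge Y$.

Every independent set of rows of $\Omega^{1/2}\nabla$ is contained in a rooted forest. Therefore Theorem 5 and Lemma 10 give
$$\mathbb EY^2=\sum_a\Omega_{aa}(1-P_{aa})\ge\theta-\nu-\tfrac12 .$$
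By Lemma 10, the convex function $Y$ is $\sqrt{2\nu}$-Lipschitz in $\xi$. The lower bound follows from Theorem 6.

*The upper bound.* Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the column space of $\nabla$, and let $r=\Pi\xi$. Then $\sigma r=\varepsilon-\nabla x$ for some $x$. This is the vector of logarithmic residuals of the geometric HRE.

For $a=ij\in E$, define $y_a\in\mathbb R^k$ by requiring $y_a^TL^{1/2}f=(f_i+f_j)/2$ for all $f$. Lemma 10 gives $\|y_a\|^2\le2\nu$. Put
$$Q=\sum_ar_a^2\,y_ay_a^T,\qquad Z=\|Q\|^{1/2},$$
and let $r_*$ be the largest $|r_a|$ over the edges of $G$, or $0$ if there are none.

Since $f_if_j\le(f_i+f_j)^2/4$, we have $\sum f_if_jr_{ij}^2\le Z^2$ for $f\in\mathcal F$. Also $2(\cosh s-1)\le s^2/(1-|s|)^2$ for $|s|<1$. Thus, if $\sigma(Z+r_*)<1$, the sum in Lemma 9(b) is at most $\sigma^2Z^2/(1-\sigma r_*)^2<1$. Consequently,
$$1/\sigma_c\le Z+r_* .\tag{3}$$
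Each $|r_a|$ is $1$-Lipschitz in $\xi$, and $\mathbb Er_a^2=\Pi_{aa}\le1$. By Theorem 6 and a union bound over at most $k^2$ edges, $r_*\le K\sqrt{t+\log k}$ with probability at least $1-e^{-t}$.

It remains to estimate $Z$. By Theorem 5 and Lemma 10,
$$\|\mathbb EQ\|=\max_{f\in\mathcal F}\sum_{a=ij}\Pi_{aa}\Big(f_if_j+\frac{(f_i-f_j)^2}4\Big)\le\theta+\nu+\tfrac14 .\tag{4}$$
Let $\xi'$ be an independent copy of $\xi$, with corresponding $r'$ and $Q'$. Put
$$X_a=(r_a+r'_a)y_ay_a^T,\qquad A_b=\sum_a\Pi_{ab}X_a .$$
Then $Q-Q'=\sum_b(\xi_b-\xi'_b)A_b$. As $\Pi$ is a contraction, $\sum_b\|A_bu\|^2\le\sum_a\|X_au\|^2$ for every vector $u$. Hence
$$\sum_bA_b^2\preceq\sum_aX_a^2\preceq4\nu(Q+Q').$$

Condition on $\xi+\xi'$. The matrices $A_b$ become fixed. The differences $\xi_b-\xi_b'$ are independent and symmetric, and they are either normal with variance $2$ or bounded by $2M$. Jensen's inequality and Theorem 7 give
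$$\mathbb E\|Q-\mathbb EQ\|\le\mathbb E\|Q-Q'\|\le K\sqrt{\nu\log k}\,(\mathbb EZ^2)^{1/2}.$$
Together with (4), this is a quadratic inequality for $(\mathbb EZ^2)^{1/2}$. It yields
$$(\mathbb EZ^2)^{1/2}\le\sqrt{\theta+\nu+\tfrac14}+K\sqrt{\nu\log k}.$$
Finally, $Z=\max_{\|u\|=1}\big(\sum_ar_a^2(y_a^Tu)^2\big)^{1/2}$ is a seminorm of $\xi$ bounded by $\sqrt{2\nu}\|\xi\|$. Theorem 6 and (3) complete the proof. ∎

Let $R$ be the number of comparisons that involve a reference.

**Corollary 12.** *Consider any sequence of designs with all $d_i\ge3$. If $\theta/\log^2k\to\infty$, then $\sigma_c^2\,\theta\to1$ in probability. In particular, this holds if $R=o(k/\log^2k)$.*

*Proof.* Here $V(f)\ge\|f\|^2/2$, so $\nu\le\sqrt{2\theta}$. For fixed $t$, both error terms in Theorem 11 are therefore $o(\sqrt\theta)$. The constant vector $f_i=R^{-1/2}$ shows that $\theta\ge k/(2R)$. ∎

In the complete case $\lambda_{\min}(L)=n-k$, so $\nu\le1$ and $\theta=\frac{n-3}{2(n-k)}$. Theorem 11 then gives, in probability,
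$$\sigma_c^2\sim\frac{2(n-k)}n\qquad\text{if }(n-k)\log k=o(n).\tag{5}$$

The same constant vector gives a necessary condition without any assumption on the degrees.

**Corollary 13.** *Let $G$ be connected with $k-1+\beta$ edges, and let the errors be normal. The probability that the method is applicable is at most $\mathbb P(\sigma^2\chi^2_\beta\le R)$.*

*Proof.* Use Lemma 9(a) with $f_i=R^{-1/2}$. The residual sum of squares of $\varepsilon$ on $G$ has the distribution $\sigma^2\chi^2_\beta$. ∎

Thus a large number $\beta$ of redundant comparisons requires at least about $\sigma^2\beta$ comparisons with references, however they are arranged. By (5), the constant in this rule is optimal.

The number $\theta$ also controls errors which are not random. Let $\alpha^*$ be the supremum of those $\alpha$ for which the method is applicable whenever all $|\varepsilon_{ij}|\le\alpha$.

**Corollary 14.** *If all $d_i\ge d\ge3$ and $\theta\to\infty$, then*
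$$\sqrt{1-2/d}-o(1)\le\alpha^*\sqrt\theta\le1+o(1).$$

*Proof.* For $f\in\mathcal F$ we have $\sum2f_if_j\le\sum d_if_i^2\le2\theta d/(d-2)$. By Lemma 9(b) with $x=0$, it is enough for applicability that $2(\cosh\alpha-1)\theta<1-2/d$. This proves the first inequality. For the second, apply Theorem 11 to random signs with $t=1$. Since $\nu\le\sqrt{2\theta}$, some choice of signs has $1/\sigma_c\ge(1-o(1))\sqrt\theta$. ∎

The following examples explain the two assumptions of Corollary 12. In both, the errors are normal.

**Example 15.** Let $G$ be a cycle, oriented cyclically, and let $R=1$. Then
$$\det(D-W)=k+2-2\cosh\Big(\sigma\sum_{a\in G}\xi_a\Big).$$
Hence $\sigma_c=\operatorname{arcosh}(1+k/2)/|\sum_{a\in G}\xi_a|$, which is not asymptotically equal to any deterministic sequence. So the assumption $d_i\ge3$ excludes designs that have no sharp threshold at all.

**Example 16.** Let $G$ be a ladder with $\ell$ rungs whose four corners are each compared with one reference. Then all $d_i=3$ and
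$$\theta=\Big(4-4\cos\frac\pi{\ell+1}\Big)^{-1}\sim\frac{\ell^2}{2\pi^2}.$$
Fix $h>1$ and put $\sigma_1^2=h/\theta$ and $\sigma_2^2=1/(h\theta)$. At level $\sigma_1$, with probability tending to one, the method fails by Corollary 12, and the $3\ell-2$ errors in $G$ have sum of squares at most $4\ell\sigma_1^2$. On this event their density at level $\sigma_2$ is at least $e^{-2(h^2-1)\ell}$ times their density at level $\sigma_1$. Thus, for large $\ell$, the method fails at level $\sigma_2$ with probability at least $\frac12e^{-2(h^2-1)\ell}$.

Now take $\lceil e^{3(h^2-1)\ell}\rceil$ disjoint ladders. The value of $\theta$ is unchanged, but $\sigma_c^2\theta\le1/h$ with probability tending to one. Moreover,
$$\frac\theta{\log^2k}\to\frac1{18\pi^2(h^2-1)^2},$$
which is arbitrarily large for $h$ close to $1$. Therefore no constant lower bound on $\theta/\log^2k$ is sufficient in Corollary 12.

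## 4. Heuristic Rating Estimation Method – the case of errors of a fixed size

In this section the errors on different edges are independent, and for both orientations of every edge
$$|\varepsilon_{ij}|\le\alpha,\qquad\mathbb E\,e^{\varepsilon_{ij}}=m .\tag{6}$$
This covers any common symmetric distribution on $[-\alpha,\alpha]$. Note that $1\le m\le e^\alpha$.

### 4.1. Dense designs

When all degrees are large, the comparisons can be replaced by their means.

**Theorem 17.** *If (6) holds and all $d_i\ge d$, then, with $K$ depending only on $\alpha$,*
$$\mathbb E\,\big|\rho(D^{-1}W)-m\,\rho(D^{-1}W(0))\big|\le K\sqrt{\frac{\log^3k}{d}} .$$

*Proof.* Apply Theorem 7 separately to the upper and lower triangular parts of $D^{-1/2}(W-mW(0))D^{-1/2}$. The sum of $1/(d_id_j)$ over the neighbors $j$ of $i$ in $G$ is at most $1/d$, so the expected norm of this matrix is at most $K\sqrt{\log k/d}$. Now use Theorem 8 with $H=mD^{-1/2}W(0)D^{-1/2}$. ∎

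For $d/\log^3k\to\infty$ the threshold is therefore $m\,\rho(D^{-1}W(0))=1$. In the complete case it reads $m-1=\frac{n-k}{k-1}$. This is the bound of [22], with $m-1$ in place of the consistency index.

### 4.2. Reduced walks

For sparse designs this replacement is wrong. A walk often goes along an edge and straight back, and the two error factors then cancel. We first remove such steps, using a version of the weighted Ihara–Bass formula; compare [1, 24].

From now on $3\le d\le d_i\le\Delta$ and $q=(d-1)^{-1/2}$. Constants may depend on $d$, $\Delta$ and $\alpha$. We may assume that $G$ has an edge.

An *arc* is an edge of $G$ with a chosen direction. For each arc $(i,j)$ let $\zeta_{ij}$ be the limit obtained by iterating, starting from zero, the equations
$$\zeta_{ij}=\Big(d_i-\sum_{l\ne j}\zeta_{li}\Big)^{-1},\tag{7}$$
where $l$ runs over the neighbors of $i$ in $G$. The iterates increase, and induction shows that
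$$\frac1\Delta\le\zeta_{ij}\le\bar\zeta_i:=\frac{d-1}{(d-2)d_i+1}\le q^2 .\tag{8}$$

These numbers have a standard interpretation on the universal covering tree of $G$ [25]. Give a step from a copy of $l$ the weight $1/d_l$. Then $\zeta_{ij}$ is the total weight of the walks from $i$ that stop at their first visit to its neighbor $j$. Indeed, splitting a walk at its returns to $i$ shows that the $t$-th iterate counts those walks which stay within distance $t-1$ of $i$ before the last step.

Put $z_{ij}=z_{ji}=\sqrt{\zeta_{ij}\zeta_{ji}}$. Define a matrix indexed by arcs by
$$(B_0)_{(i,j),(j,l)}=z_{jl}\quad\text{for }l\ne i,$$
with all other entries equal to zero. Let
$$B=B_0\operatorname{diag}(e^{\varepsilon_a}),\qquad\mu=\rho(B_0).$$
The number $\mu$ depends only on the design.

A walk $\pi$ is *reduced* if it never reverses its previous step. We write $\bar\pi$ for the reversed walk, $z_\pi$ and $\zeta_\pi$ for products over the arcs of $\pi$, and $\varepsilon_\pi$ for the sum of its errors. Let $\Sigma_t=\Sigma_t(\varepsilon)$ be the $k\times k$ matrix whose $(i,j)$ entry is the sum of $z_\pi e^{\varepsilon_\pi}$ over the reduced walks of length $t$ from $i$ to $j$. The matrix $\Sigma_t(0)$ is symmetric.

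Put $S_{ia}=z_a$ if the arc $a$ starts at $i$, and $T_{aj}=1$ if $a$ ends at $j$, with zeros elsewhere. Then
$$\Sigma_{t+1}(0)=SB_0^tT,\qquad e^{-\alpha}SB^tT\le\Sigma_{t+1}\le e^\alpha SB^tT .\tag{9}$$
We have $\|S\|,\|T\|\le K$, and $X\le\Delta^2S^T(SXT)T^T$ for $X\ge0$. Hence
$$K^{-1}\|X\|\le\|SXT\|\le K\|X\|\qquad\text{for }X\ge0.\tag{10}$$

**Lemma 18.** *The method is applicable if and only if $\rho(B)<1$. In particular, $\mu<1$.*

*Proof.* The $(i,j)$ entry of $\sum_t(D^{-1}W)^tD^{-1}$ is a sum over walks from $i$ to $j$. A walk contributes its error factors and a factor $1/d_l$ for each visit to a vertex $l$. Group the walks by the reduced walk $\pi$ that remains after erasing all reversals. By reciprocity, a group contributes $e^{\varepsilon_\pi}\gamma(\pi)$, where $\gamma(\pi)=\gamma(\bar\pi)$ does not depend on the errors.

Let $\gamma_j$ be the value of $\gamma$ on the walk of length zero at $j$, so that $0<\gamma_j\le(L^{-1})_{jj}$. Splitting walks on the covering tree at their first visits to the successive vertices of $\pi$ gives $\gamma(\pi)=\zeta_\pi\gamma_j$. Therefore
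$$\gamma(\pi)=\sqrt{\gamma(\pi)\gamma(\bar\pi)}=\sqrt{\gamma_i\gamma_j}\,z_\pi .$$
Thus $\sum_t(D^{-1}W)^t$ converges exactly when $\sum_t\Sigma_t$ does. By (9) and (10), this means $\rho(B)<1$. Now use Lemma 3, and take $\varepsilon=0$ for the last claim. ∎

**Lemma 19.** *The sum of $z_\pi^2$ over the reduced walks of length $t$ that start at a given vertex is at most $2q^{2t}$. The same holds for the walks that end at a given vertex.*

*Proof.* For $\pi=(i_0,\dots,i_t)$ with $t\ge1$, (8) gives
$$z_\pi^2\le\bar\zeta_{i_0}\bar\zeta_{i_1}^2\cdots\bar\zeta_{i_{t-1}}^2\,q^2 .$$
We have $d_i\bar\zeta_i\le\frac{d-1}{d-2}\le2$. We also have $(d_i-1)\bar\zeta_i^2\le q^2$: equality holds for $d_i=d$, and $x/((d-2)x+d-1)^2$ decreases for $x\ge d-1$. Summing successively over $i_t,\dots,i_1$ proves the first claim. The second follows by reversal. ∎

**Lemma 20.** *If $u>0$, $u\rho(B)<1$ and $uq<1$, then for every $h\ge0$*
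$$\rho(u^h\Sigma_h)\le\frac2{1-u^2q^2}.$$

*Proof.* Two consecutive reduced walks can be written uniquely as $\pi_1\pi$ and $\bar\pi\pi_2$ with $\pi$ as long as possible. Then $\pi_1\pi_2$ is reduced, and the cancelled part has weight $z_\pi^2$. By Lemma 19, the matrices $\hat\Sigma_t=u^t\Sigma_t$ satisfy
$$\hat\Sigma_h\hat\Sigma_t\le\sum_{s=0}^{\min(h,t)}2(uq)^{2s}\,\hat\Sigma_{h+t-2s}.$$
Since $u\rho(B)<1$, there is a finite matrix $X$ with $\hat\Sigma_t\le X$ for all $t$. Induction on $j$ gives $\hat\Sigma_h^{\,j}\hat\Sigma_t\le\big(2/(1-u^2q^2)\big)^jX$ for all $t$. Put $t=0$, take $j$-th roots of the norms, and let $j\to\infty$. ∎

### 4.3. Sparse designs

We call $G$ *tree-like at radius $g$* if the subgraph induced by every ball of radius $g$ contains at most one cycle.

**Theorem 21.** *Let $3\le d\le\Delta$ and $e^{2\alpha}<d-1$. There is a constant $K_0=K_0(d,\Delta,\alpha)$ with the following property. Suppose that $k\ge16$, that $d\le d_i\le\Delta$ for all $i$, that $G$ is tree-like at an integer radius $1\le g\le\log k$, and that the errors satisfy (6). Put*
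$$\delta=K_0\,\frac{\log\log k}{g}.$$

*(a) If $m\mu\le e^{-\delta}$, the method is applicable with probability at least $1-1/\log k$.*

*(b) If $m\mu\ge e^{\delta}$, the method is applicable with probability at most $1/\log k$.*

*Proof.* We compare $B^h$ with $(mB_0)^h$ after multiplying both by $B_0^s$ on each side. The outer factors make the influence of any single error small.

*Step 1: notation and deterministic bounds.* Put
$$\kappa=e^\alpha q<1,\qquad\lambda=\frac{1+\kappa}2,\qquad\Lambda=\max\{m\mu,\lambda\},\qquad r=\frac\Lambda m .$$
Then $\mu\le r\le1$, $mq\le\kappa\le\Lambda$ and $q/r\le\kappa/\lambda<1$. Apply Lemma 20 with $\varepsilon=0$ and $u\uparrow1/r$. By (9), (10) and the symmetry of $\Sigma_t(0)$,
$$\|B_0^t\|\le Kr^t\qquad(t\ge0).\tag{11}$$

Let $\operatorname{row}(X)$ and $\operatorname{col}(X)$ be the largest norms of a row and of a column of $X$. In a graph with at most one cycle, two vertices are joined by at most two reduced walks of a given length. So Lemma 19 gives
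$$\operatorname{row}(B_0^t),\ \operatorname{col}(B_0^t)\le Kq^t\qquad(0\le t\le g).\tag{12}$$

Let $\ell=\lfloor g/4\rfloor$ and $s=\lceil K_1\log\log k\rceil$, and assume for now that $g\ge K_2\log\log k$. The constants $K_1$, $K_2$, $K_0$ will be chosen large in this order, and the constants denoted by $K$ do not depend on them. In particular, we may assume $2\le s\le\ell$. For $0\le h\le\ell$ put
$$F_h=B_0^sB^hB_0^s,\qquad\bar F_h=m^hB_0^{h+2s},\qquad\omega_h=r^{2s}\Lambda^h ,$$
and let
$$\phi=1+\max_{h\le\ell}\frac{\mathbb E\|F_h\|}{\omega_h}.$$
By (11), $\|\bar F_h\|\le K\omega_h$.

*Step 2: a telescoping sum.* Let $\eta_a=e^{\varepsilon_a}-m$. As in [2], we write
$$F_h-\bar F_h=\sum_{t=0}^{h-1}J_t,\qquad J_t=X\operatorname{diag}(\eta)\,Y,$$
where $X=B_0^sB^tB_0$ and $Y=(mB_0)^{h-t-1}B_0^s$. By (11) and (12),
$$\operatorname{col}(X)\le Kq^s\Lambda^t,\qquad\operatorname{row}(Y)\le Kq^s\Lambda^{h-t-1},\qquad\|Y\|\le Kr^s\Lambda^{h-t-1}.$$
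Moreover,
$$\mathbb E\|X\|\le K\phi\,(e^\alpha/m)^s\,r^s\Lambda^t .$$
For $t\ge s$ this follows from $B_0^sB^t\le e^{\alpha s}F_{t-s}$. For $t<s$ it follows from $B_0^sB^t\le e^{\alpha t}B_0^{s+t}$ and (11). Since $e^\alpha q/(mr)=\kappa/\Lambda\le\kappa/\lambda$, these four bounds give
$$\mathbb E\big[\|X\|\operatorname{row}(Y)+\operatorname{col}(X)\|Y\|\big]\le K\phi\,(\kappa/\lambda)^s\,\omega_h .\tag{13}$$

*Step 3: separating $X$ from $\eta$.* Choose a random set $\mathcal I$ of edges of $G$, independent of the errors, by taking each edge independently with probability $1/\ell$. Let $B_{\mathcal I}$ be $B$ with the columns of the arcs in $\mathcal I$ set to zero, and let $X_{\mathcal I}=B_0^sB_{\mathcal I}^tB_0$. Let $\eta^{\mathcal I}$ equal $\eta$ on the arcs in $\mathcal I$ and zero elsewhere. Define
$$J_t'=\frac1{p_t}\,\mathbb E_{\mathcal I}\big[X_{\mathcal I}\operatorname{diag}(\eta^{\mathcal I})Y\big],\qquad p_t=\frac1\ell\Big(1-\frac1\ell\Big)^t\ge\frac1{3\ell}.$$

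Condition on $\mathcal I$ and on the errors outside $\mathcal I$. The matrix in brackets is $\sum_{a\in\mathcal I}\eta_ax_ay_a^T$, where the columns $x_a$ of $X_{\mathcal I}$ and the rows $y_a^T$ of $Y$ are now fixed. Split the arcs into two classes, each containing one direction of every edge. Within a class the $\eta_a$ are independent, centered and bounded. The two norms in Theorem 7 are at most $\|X_{\mathcal I}\|^2\operatorname{row}(Y)^2$ and $\operatorname{col}(X_{\mathcal I})^2\|Y\|^2$. Since $0\le X_{\mathcal I}\le X$, (13) implies
$$\mathbb E\|J_t'\|\le K\ell\sqrt{\log k}\;\phi\,(\kappa/\lambda)^s\,\omega_h .\tag{14}$$

*Step 4: short cycles.* Expand $J_t$ and $J_t'$ as sums over reduced walks with arcs $a_0,a_1,\dots,a_{h+2s}$. The random factors belong to $a_{s+1},\dots,a_{s+t+1}$. If these arcs lie on distinct edges, the walk survives the choice of $\mathcal I$ with probability exactly $p_t$, so it contributes equally to both matrices. Otherwise this part of the walk contains a cycle of length at most $\ell$, and the survival probability is at most $1/\ell\le3p_t$.

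Mark one edge on each cycle of length at most $\ell$, and let $P$ be the diagonal projection onto the marked arcs. We obtain the entrywise bound
$$|J_t-J_t'|\le2e^{\alpha h}\sum_{j=s+1}^{s+h}(B_0^jP)(PB_0^{h+2s-j}).$$
All exponents of $B_0$ here are at most $2\ell$, and a ball of radius $3\ell$ contains at most one cycle. Hence every row of the first factor, and every column of the second, has at most two nonzero entries. By the Cauchy–Schwarz inequality and (12), the two factors have norms at most $Kq^j$ and $Kq^{h+2s-j}$. Thus
$$\|J_t-J_t'\|\le K\ell\,\kappa^hq^{2s}\le K\ell\,(\kappa/\lambda)^s\,\omega_h .\tag{15}$$

*Step 5: concentration.* Adding (14) and (15) over $t$ gives
$$\mathbb E\|F_h-\bar F_h\|\le K\ell^2\sqrt{\log k}\,(\kappa/\lambda)^s\,\phi\,\omega_h\qquad(h\le\ell).$$
Recall that $\ell\le\log k$ and $\log\log k\ge1$. For large $K_1$ the coefficient of $\phi\,\omega_h$ is at most $\frac12$. Then $\phi\le K+\phi/2$, so $\phi\le2K$.

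Given any small constant $c>0$, a further increase of $K_1$ makes the right side at most $c\,\omega_h/\log^2k$. By Markov's inequality, with probability at least $1-1/\log k$,
$$\|F_\ell-\bar F_\ell\|\le\frac{c\,\omega_\ell}{\log k}.\tag{16}$$

*Step 6: conclusion.* Assume (16), and note that $\delta\ell\ge\frac18K_0\log\log k$.

In case (a) we have $\Lambda\le\max\{e^{-\delta},\lambda\}$. For large $K_2$ and $K_0$,
$$\rho(B)^{\ell+2s}\le e^{2\alpha s}\|F_\ell\|\le Ke^{2\alpha s}\Lambda^\ell<1 .$$
The method is applicable by Lemma 18.

In case (b) we have $r=\mu\ge e^{-\alpha}$ and $\|\bar F_\ell\|\ge\rho(\bar F_\ell)=\omega_\ell$. The matrix $S\bar F_\ell T=m^\ell\Sigma_{\ell+2s+1}(0)$ is symmetric, and by (10) its norm is at least $\omega_\ell/K$. If $c$ is small enough, Theorem 8 and (16) give $\rho(SF_\ell T)\ge\omega_\ell/(2K)$. By (9), for large $K_0$,
$$\rho(\Sigma_{\ell+2s+1})\ge e^{-\alpha(2s+1)}\rho(SF_\ell T)\ge K^{-1}e^{\delta\ell-4\alpha s}>4 .$$
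If the method were applicable, Lemmas 18 and 20 with $u=1$ would bound the left side by $2/(1-q^2)\le4$. So it is not applicable.

It remains to consider $g<K_2\log\log k$. For large $K_0$ we then have $\delta>\alpha$. In case (a), $\rho(B)\le e^\alpha\mu<1$ for all values of the errors. Case (b) cannot occur, because $m\mu<e^\alpha$. ∎

For regular designs the threshold has a closed form.

**Corollary 22.** *Fix integers $d>p\ge3$, and fix $\alpha$ and $m$ in (6) with $e^{2\alpha}<d-1$. Let $G$ be $p$-regular, and let every unknown alternative be compared with $d-p$ references. Suppose that $k\to\infty$ and that $G$ is tree-like at a radius $g$ with $g/\log\log k\to\infty$. Then the probability that the method is applicable tends to $1$ if*
$$(p-1)m+\frac1m<d,$$
*and it tends to $0$ if the opposite strict inequality holds.*

*Proof.* By (7) and (8), all $\zeta_{ij}$ equal the solution $z\in(0,\frac1{p-1})$ of $(p-1)z+1/z=d$, and $\mu=(p-1)z$. The function $(p-1)x+1/x$ decreases on $(0,\frac1{p-1}]$. Comparing its values at $z$ and at $\frac1{m(p-1)}$ shows that $m\mu-1$ has the sign of $(p-1)m+1/m-d$. Apply Theorem 21, decreasing $g$ to $\lfloor\log k\rfloor$ if necessary. ∎

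A uniformly random $p$-regular graph is tree-like at radius $\lfloor\frac15\log_{p-1}k\rfloor$ with probability tending to one [16, Lemma 2.1]. So the corollary covers almost all regular graphs $G$. The last example shows that the order $\log\log k$ is optimal.

**Example 23.** Let $p=6$ and $d=7$. Let the errors be $\pm\alpha$ with equal probabilities, where $m=\cosh\alpha=\frac65$. Then $e^{2\alpha}<6$ and
$$(p-1)m+\frac1m=\frac{41}6<7 .$$
By [5], there is a $6$-regular graph with girth greater than $2g+1$ and with $N\le e^{Kg}$ vertices. Orient it so that three edges leave each vertex. With probability $2^{-3N}$, all errors equal $\alpha$ in the chosen direction. Every row of $W$ then sums to $6m=\frac{36}5>7$, and the method fails by Lemma 3.

If $G$ consists of $2^{4N}$ disjoint copies of this graph, the method fails with probability tending to one. At the same time $\log\log k\le Kg$. Thus the assumption $g/\log\log k\to\infty$ cannot be weakened to $\liminf g/\log\log k>0$.

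## 5. Summary

We have found the level of independent errors at which the arithmetic HRE ceases to give positive weights in three settings.

- For all designs with $d_i\ge3$ and $\theta/\log^2k\to\infty$, the threshold is $\sigma^2\theta=1$, both for normal and for bounded logarithmic errors. It is computed from the matrix of the geometric HRE.
- For bounded errors and minimum degree much larger than $\log^3k$, it is $m\,\rho(D^{-1}W(0))=1$.
- For designs with bounded degrees $d_i\ge d\ge3$ that are tree-like at a radius much larger than $\log\log k$, and errors with $e^{2\alpha}<d-1$, it is $m\mu=1$.

The examples show that the growth conditions in the first and third settings have the optimal order. The constants in the error terms have not been optimized, so these thresholds describe large designs. Errors of a fixed size on sparse designs with many short cycles are not covered, and we do not know whether the bound $e^{2\alpha}<d-1$ is the best possible. Background on the spanning trees and tree walks used in the proofs can be found in [15].
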